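# LEARNING FLOW MAPS OF LOW-RANK GAUSSIAN MIXTURES: FROM POLYNOMIAL BOUNDS TO SHARP SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) learns the flow map of a mixture of $K$ rank-$d^*$ Gaussians in $\mathbb R^d$ to transport loss $\alpha$ from $\widetilde O(Kd(d^*)^6\alpha^{-3/2})$ samples. That guarantee uses both exact velocity labels and a global stability condition. We show that either ingredient alone gives a stronger bound.

In the same observation model, without stability, $K(d^*+1)+1$ samples determine the mixture almost surely when $d^*\ge2$. A residual network of depth $O(d^*+\log(K/\alpha))$ then attains loss $\alpha$. This sample size is optimal within a factor of two for every $d$, and within one sample for large $d$.

With stability but only data samples, we obtain loss $O(K(d^*)^2\log n/n)$. This rate does not depend on $d$ and is minimax optimal for bounded $K$ up to the logarithm. With neither ingredient, no bound with polynomial dimension dependence can have an exponent better than $n^{-1/2}$.

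## 1 INTRODUCTION

One-step generators such as consistency models and MeanFlow approximate the solution operator of the probability flow ODE (Song et al., 2023; Geng et al., 2025). Anonymous (2027) analyzes them through the transport loss, which measures how much a candidate map changes along true trajectories. For low-rank Gaussian mixtures, the main theorem of that paper bounds this loss by $\widetilde O((d^*)^4(Kd/n)^{2/3})$ once the depth is optimized.

Two features of the theorem suggest that it can be improved. Its empirical loss contains the true velocity at every sample, so one sample supplies $d$ exact equations. Its stability condition also excludes components that lie along different subspaces. Hence our first question: *How many velocity-labeled samples are needed to learn the flow map of an arbitrary low-rank Gaussian mixture?*

Exact labels correspond to distillation from a perfect teacher, whereas training from scratch has only data. This raises a second question: *What rate remains possible when the labels are withdrawn?*

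### 1.1 CONTRIBUTIONS

**Sharp sample complexity without stability.** Theorem 5.2 eliminates the estimation error as soon as $n\ge K\max\{d^*+1,3\}+1$, and replaces the approximation error $(d^*)^4/m^2$ by $e^{-cm}$. It holds for every mixture in the class, with no stability, separation, minimum weight or genericity assumption. Theorem 5.3 gives the matching lower bound.

**A parametric rate without labels.** Under the original stability condition, Theorem 6.1 attains $K(d^*)^2\log(n/\delta)/n$ from data alone. This improves the powers of $n$ and $d^*$ and removes $d$.

**The two ingredients cannot both be removed.** Theorem 6.2 shows that even the earlier exponent $2/3$ is unattainable with polynomial constants when labels and stability are both absent.

## 2 RELATED WORK

**Statistical Analyses of One-step Models.** The closest result is Theorem 6.6 of Anonymous (2027), restated in Section 4. We know of no better previous transport-loss bound for this model. Other guarantees concern nonparametric classes. Dou et al. (2024) study consistency models. Yakovlev (2026) obtains excess risk $\widetilde O(n^{-2\beta/(5\beta+2k)})$ for self-distillation on noisy $k$-dimensional $\beta$-Hölder surfaces, with polynomial dependence on the ambient dimension. Wang, Wang & Zhu (2026) obtain the Wasserstein rate $\widetilde O(n^{-1/(d+3)})$ for MeanFlow. For low-rank mixtures, Wang et al. (2025) and Yang et al. (2026) study subspace recovery and score estimation.

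**Identification from Finitely Many Experiments.** Sontag (2002) proves that $2P+1$ generic experiments identify an analytic model with $P$ parameters. Here this would give order $Kdd^*$ samples, and our task is to remove the factor $d$. Passing from local to global identifiability with one extra experiment is a known principle (Ovchinnikov et al., 2020). Tangent-space methods have established generic identifiability of Gaussian mixtures from moments (Améndola et al., 2016). Isolating one term of a determinant by weights is in the spirit of Draisma (2008). Our new ingredient is Lemma B.3, a rank statement for velocity observations that holds at every mixture.

**Approximation and Estimation Tools.** Our blocks implement the classical Taylor method (Jorba & Zou, 2005). Gatmiry et al. (2026) use polynomial approximation in time for high-accuracy diffusion sampling. The data-only estimator adapts sample compression for Gaussians (Ashtiani et al., 2020). Its analysis uses Lipschitz heat-flow transport (Kim & Milman, 2012) and the evolution of relative Fisher information (Wibisono, 2025), which Chewi et al. (2025) applied to flow-map stability.

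## 3 PRELIMINARIES

**Notation.** Fix $\epsilon\in(0,1)$, $R_\mu,R_\lambda,L>0$ and $1\le d^*\le d$. Put $\mathcal T_\epsilon=\{(r,t):\epsilon\le r\le t\le1\}$. Positive constants $c,C$ depend only on $\epsilon,R_\mu,R_\lambda$, and also on $L$ in statements about the stable class. Matrix norms are operator norms unless marked $F$.

**Data modeling.** Let $\mathcal Q$ be the set of mixtures $q=\sum_k\pi_k\mathcal N(\mu_k,\Sigma_k)$ on $\mathbb R^d$ with at most $K$ components and
$$\|\mu_k\|\le R_\mu,\qquad 0\preceq\Sigma_k\preceq R_\lambda I,\qquad \operatorname{rank}\Sigma_k\le d^*.$$
For independent $\xi_0\sim q$ and $\eta\sim\mathcal N(0,I)$, let $q_t$ be the density of $\xi_t=(1-t)\xi_0+t\eta$. Its components have covariances $C_{k,t}=t^2I+(1-t)^2\Sigma_k$. The denoiser $M_q(\xi,t)=\mathbb E[\xi_0\mid\xi_t=\xi]$ and the velocity $v_q=(\xi-M_q)/t$ satisfy, for $t<1$,
$$v_q=-\frac{\xi+t\nabla\log q_t}{1-t},\qquad D_\xi M_q=\frac{1-t}{t^2}\operatorname{Cov}(\xi_0\mid\xi_t=\xi).\tag{1}$$

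**Flow maps and losses.** The flow $\Phi_q(\cdot,r,t)$ of $v_q$ carries $q_t$ to $q_r$. Draw $(r,t)$ from a law $\nu$ on $\mathcal T_\epsilon$ and then $\xi\sim q_t$. For a $C^1$ map $\Psi$ with $\Psi(\xi,t,t)=\xi$, set
$$\mathcal D\Psi=\partial_t\Psi+D_\xi\Psi\,v_q,\qquad \mathcal L_{\rm tr}(\Psi;q)=\mathbb E\|\mathcal D\Psi\|^2,\qquad \mathcal L_{L^2}(\Psi;q)=\mathbb E\|\Psi-\Phi_q\|^2.$$
Let $\nu_0$ be the law with $t$ uniform on $[\epsilon,1]$ and $r$ uniform on $[\epsilon,t]$. Under $\nu_0$ one has $\mathcal L_{L^2}\le\frac14\mathcal L_{\rm tr}$ (Anonymous, 2027, Theorem 4.2). We prove upper bounds for $\mathcal L_{\rm tr}$ and lower bounds for $\mathcal L_{L^2}$, so under $\nu_0$ each applies to both losses.

## 4 THE PREVIOUS BOUND AND ITS STABILITY CONDITION

In the *labeled model*, the learner receives $n$ independent triples $(\xi_i,r_i,t_i)$ drawn as above, together with the labels $v_q(\xi_i,t_i)$. These are the quantities that define the empirical transport loss. The *stable class* is
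$$\mathcal Q_L=\{q\in\mathcal Q:\ D_\xi v_q\succeq-LI\ \text{ on }\mathbb R^d\times[\epsilon,1]\}.$$
Theorem 6.6 of Anonymous (2027) assumes $q\in\mathcal Q_L$ and minimizes the empirical loss over networks of $m$ Euler blocks with velocities from $\mathcal Q_L$. With high probability, the minimizer satisfies
$$\mathcal L_{\rm tr}=\widetilde O\left(\frac{(d^*)^4}{m^2}+\frac{(d^*)^4dmK}{n}\right).\tag{2}$$

It is known that Gaussian mixtures need not have Lipschitz scores; see, for example, Appendix B of arXiv:2612.41400. The following form of that obstruction shows what stability excludes.

**Proposition 4.1 (Stability forces a common subspace).** *If $q\in\mathcal Q_L$ has positive weights, then some component $k_0$ satisfies $\Sigma_k\preceq\Sigma_{k_0}$ for all $k$.*

Thus (2) applies only when all covariance ranges lie in one $d^*$-dimensional subspace, however large $L$ is. Appendix A contains the proof.

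## 5 FLOW MAP LEARNING FROM VELOCITY LABELS

**Construction.** Fix $p\in\mathcal Q$. In the coordinate $y=\xi/s$, its flow solves $\dot y=f_p(y,s)$, where $f_p(y,s)=(v_p(sy,s)-y)/s$. One residual block is the Taylor step of order $m$:
$$\phi_m(y,s,h)=y+\sum_{j=1}^m\frac{h^j}{j!}(\partial_s+f_p\cdot\nabla_y)^{j-1}f_p(y,s).$$
Let $Y_m(y,r,t)$ be the output of $m$ such blocks, started at $(y,t)$ with step $h=(r-t)/m$. All blocks share the parameters of $p$.

A gate switches the blocks off on atypical inputs. Let $P_k$ project onto $\operatorname{range}\Sigma_k+\mathbb R\mu_k$. Put $R^2=\kappa m$, with the constant $\kappa$ of Lemma B.1. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. With $y=\xi/t$, define
$$\chi(y)=\psi\Big(R^{-2}\log\sum_ke^{\|P_ky\|^2}\Big),\qquad \Phi_{p,m}(\xi,r,t)=r\big[y+\chi(y)(Y_m(y,r,t)-y)\big].$$
This network is smooth and equals $\xi$ when $r=t$. Power-series arithmetic evaluates it in $O(m^2Kd^*(d+m))$ operations.

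**Estimator.** Write each mixture with positive weights and distinct components. Once the number of components and their ranks are fixed, and the norm bounds are ignored, the parameters form a real-analytic manifold. We call it a *stratum*. A mixture $p$ is *regular* if the map
$$p\longmapsto\big(v_p(\xi_i,t_i)\big)_{i\le n-1}$$
has injective differential at $p$ on its own stratum. Let $\hat q$ be the regular $p\in\mathcal Q$ that matches all $n$ labels if there is exactly one such $p$. Otherwise let $\hat q$ be the point mass $\delta_0$.

Since $\mathcal D\Phi_p=D_\xi\Phi_p(v_q-v_p)$ and $D_\xi\Phi_p$ is invertible, matching the labels is the same as minimizing the empirical transport loss over exact flows. Regularity breaks ties among the minimizers. Ties do occur: if $q=\delta_0$ and $\mu$ is orthogonal to every $\xi_i$, then $\frac12(\delta_\mu+\delta_{-\mu})$ also matches the labels.

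**Analysis.** We first bound the loss of the network built from a given mixture.

**Theorem 5.1 (Exponential approximation bound).** *Let $q\in\mathcal Q$ and $m\ge C(d^*+\log K)$. For every $(r,t)\in\mathcal T_\epsilon$,*
$$\mathbb E_{q_t}\|\mathcal D\Phi_{q,m}\|^2\le Ce^{-cm}.$$
*Moreover, every $p\in\mathcal Q_L$ satisfies $\mathbb E_{q_t}\|\mathcal D\Phi_{p,m}\|^2\le Ce^{-cm}+C\,\mathbb E_{q_t}\|v_p-v_q\|^2$.*

Set $n_0=\max\{d^*+1,3\}$. The next theorem is our main result.

**Theorem 5.2 (Sharp learning bound).** *Let $q\in\mathcal Q$. Suppose that the law of $t$ under $\nu$ has no atoms and that*
$$n\ge Kn_0+1.$$
*Then almost surely $\hat q=q$, and for every $m\ge C(d^*+\log K)$,*
$$\mathcal L_{\rm tr}(\Phi_{\hat q,m};q)\le Ce^{-cm}.$$
*For any $\nu$ with $\nu(t=1)=0$, the same conclusion holds when $n\ge Kn_0\log\big(K(d+1)(d^*+1)\big)+2$.*

*Proof sketch.* Perturbing one component changes its log-density by a quadratic polynomial with a restricted Hessian. We show that $n_0$ points detect every such polynomial. We then assign $n_0$ points to each component and isolate one exponential term in a minor of the full Jacobian. Its coefficient is the product of the single-component minors, so $q$ is regular. There are only countably many regular interpolants, and the last sample rejects all the wrong ones. Appendix B gives the complete argument. □

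The stratum with $K$ components of rank $d^*$ has dimension $P=K\big(d(d^*+1)-\binom{d^*}{2}+1\big)-1$.

**Theorem 5.3 (Matching lower bound).** *Let $\nu=\nu_0$ and $nd<P$. There is $\alpha_0>0$, depending on $K,d,d^*$ and the fixed constants, such that every estimator $\hat\Psi$ in the labeled model satisfies*
$$\sup_{q\in\mathcal Q}\Pr\big(\mathcal L_{L^2}(\hat\Psi;q)\ge\alpha_0\big)\ge\tfrac12.$$

**Remark 5.4.** Let $n^*$ be the least sample size at which every accuracy can be reached with probability $2/3$, uniformly over $\mathcal Q$, under $\nu_0$. The two theorems give
$$\tfrac12K(d^*+3)\le\lceil P/d\rceil\le n^*\le Kn_0+1\le K(d^*+3).$$
If $d^*\ge2$ and $d>K\binom{d^*}{2}$, they give
$$K(d^*+1)\le n^*\le K(d^*+1)+1.$$
In comparison, (2) reaches loss $\alpha$ with $\widetilde O(Kd(d^*)^6\alpha^{-3/2})$ samples, and only on $\mathcal Q_L$. Since our sample size is free of $d$, one can also work in the ambient space without knowing a latent subspace.

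## 6 FLOW MAP LEARNING FROM DATA ALONE

Theorem 5.2 depends on the labels being exact. In the *data-only model*, the learner receives just $n$ independent draws from $q$.

**Estimator.** The first half of the data is used to build a finite list of stable mixtures. The second half selects one by minimizing the flow matching loss at the single time $\epsilon$. We call the result $\tilde q$. Appendix C.2 specifies the list.

**Theorem 6.1 (Parametric learning bound).** *Let $q\in\mathcal Q_L$, $0<\delta<1/2$ and $n\ge CK(d^*)^2\log(n/\delta)$. With probability at least $1-\delta$, for every $\nu$ and every $m\ge C(d^*+\log K)$,*
$$\mathcal L_{\rm tr}(\Phi_{\tilde q,m};q)\le Ce^{-cm}+C\,\frac{K(d^*)^2\log(n/\delta)}{n}.$$

**Theorem 6.2 (Limits of learning from data).** *Let $\nu=\nu_0$, and let $\hat\Psi$ be any estimator in the data-only model.*

*(a) If $n\ge(d^*)^2$, then $\sup_{q\in\mathcal Q_L}\Pr\big(\mathcal L_{L^2}(\hat\Psi;q)\ge c(d^*)^2/n\big)\ge c$.*

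*(b) If $K\ge2$, $d\ge2d^*$ and $d^*\ge C\log(2n)$, then $\sup_{q\in\mathcal Q}\Pr\big(\mathcal L_{L^2}(\hat\Psi;q)\ge cn^{-1/2}\big)\ge1/4$.*

**Remark 6.3.** By (a), Theorem 6.1 is optimal up to a logarithm when $K$ is bounded. Taking $d=2d^*\asymp\log n$ in (b) rules out every data-only bound of the form $\operatorname{poly}(K,d,d^*)\,n^{-\beta}$ over $\mathcal Q$ with $\beta>1/2$.

## 7 CONCLUSION

With exact velocity labels, the sample complexity of flow-map learning for low-rank Gaussian mixtures is $\Theta(Kd^*)$, and stability is unnecessary. With stability, data alone give a parametric rate independent of $d$.

These are statistical results: as with the empirical risk minimizer in (2), we give no efficient fitting algorithm. The optimal dependence on $K$ in Theorem 6.1, the data-only minimax rate over all of $\mathcal Q$, and misspecified mixtures remain open.

# APPENDIX

## A PROOFS IN SECTION 4

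*Proof of Proposition 4.1.* By (1) and stability, $\nabla^2\log q_\epsilon$ is bounded. The pointwise limit
$$u(x)=\lim_{a\to\infty}a^{-2}\log q_\epsilon(ax)=\max_k\big(-\tfrac12x^\top C_{k,\epsilon}^{-1}x\big)$$
is therefore both semiconvex and semiconcave, hence differentiable.

Choose a minimal family $\mathcal A$ of the matrices $-\frac12C_{k,\epsilon}^{-1}$ such that $u(x)=\max_{A\in\mathcal A}x^\top Ax$. For distinct $A,B\in\mathcal A$, minimality makes $A-B$ indefinite, so its kernel has codimension at least two. The complement of all these kernels is connected and dense.

On this complement the maximizer is unique, because a tie between $A$ and $B$ would give $2Ax=\nabla u(x)=2Bx$. The maximizer is thus locally constant, and hence constant. So $C_{k_0,\epsilon}^{-1}\preceq C_{k,\epsilon}^{-1}$ for some $k_0$ and all $k$. Inverting proves the claim. □

## B PROOFS IN SECTION 5

### B.1 Proof of Theorem 5.1

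Fix $p\in\mathcal Q$ and write $|y|_p=\max_k\|P_ky\|$. Gaussian conditioning gives $f_p=\sum_k\gamma_kf_k$ with $\gamma_k=\pi_ke^{g_k}/\sum_l\pi_le^{g_l}$, where
$$f_k=-\frac{1-s}{s}\Sigma_kC_{k,s}^{-1}y-C_{k,s}^{-1}\mu_k,$$
$$g_k=\frac{(1-s)^2}{2}\big(y^\top\Sigma_kC_{k,s}^{-1}y-\mu_k^\top C_{k,s}^{-1}\mu_k\big)+s(1-s)\mu_k^\top C_{k,s}^{-1}y-\frac12\sum_{j}\log\Big(1+\frac{(1-s)^2}{s^2}\lambda_{k,j}\Big).$$
The last sum runs over the at most $d^*$ nonzero eigenvalues of $\Sigma_k$.

The functions $f_k,g_k$ are holomorphic for $y\in\mathbb C^d$ and $s$ within distance $c$ of $[\epsilon,1]$. They depend on $y$ only through $P_ky$. On that domain,
$$\|f_k\|+\|\nabla_yg_k\|\le C(1+|y|_p),\qquad|\partial_sg_k|\le C(d^*+|y|_p^2).\tag{3}$$
Let $Y(y,r,t)$ be the exact flow of $f_p$. For real arguments, (3) and Grönwall's inequality give
$$\|f_p(y,t)\|+\|Y(y,r,t)-y\|\le C(1+|y|_p).\tag{4}$$

**Lemma B.1 (Approximation with derivatives).** *There is a constant $\kappa\in(0,1)$ with the following property. Suppose $m\ge C$, $R^2=\kappa m\ge d^*$, $|y|_p\le2R$ and $(r,t)\in\mathcal T_\epsilon$. Then $Y_m-Y$ and its first derivatives in $y$ and in $t$ have norm at most $e^{-m}$.*

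*Proof.* Put $h_0=(r-t)/m$, $s_j=t+jh_0$ and $y_j=Y(y,s_j,t)$. By (4), $|y_j|_p\le CR$. Equip $\mathbb C^{d+2}$ with the norm
$$\|(z,s,h)\|_*=\max\{R\|z\|,R^2|s|,R^2|h|\},$$
and let $Z_j=(y_j,s_j,0)$. The constants $a,b,A$ below do not depend on $\kappa$.

*Step 1: one block.* By (3), there is a constant $a\in(0,1)$ such that
$$|g_k(z,s)-g_k(y_j,s_j)|\le\tfrac12\qquad\text{if }R\|z-y_j\|<a\text{ and }R^2|s-s_j|<a.$$
Every $e^{g_k}$ then has argument in $[-\frac12,\frac12]$. Hence the denominator of $\gamma_k$ is nonzero and $\sum_k|\gamma_k|\le2$. On this set, $f_p$ is holomorphic with $\|f_p\|\le CR$.

The existence theorem for holomorphic ODEs gives a constant $b\in(0,a/8)$ such that the exact step $\phi(z,s,h)$ from time $s$ to time $s+h$ is holomorphic on $\{\|Z-Z_j\|_*<4b\}$, with $R\|\phi-z\|\le1$. Define
$$\mathsf E(z,s,h)=(\phi,s+h,h),\qquad\mathsf T(z,s,h)=(\phi_m,s+h,h).$$
By Cauchy's estimate, $\mathsf E$ is $A$-Lipschitz on $\{\|Z-Z_j\|_*\le2b\}$ with $A=2+1/b$. Set $\kappa=b/(32A^2)$. Since $\phi_m$ is the Taylor polynomial of $\phi$ in $h$, Cauchy's estimate also gives
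$$\|\mathsf T(Z)-\mathsf E(Z)\|_*\le\sum_{i>m}\Big(\frac{\kappa}{2b}\Big)^i\le(32A^2)^{-m}\qquad\text{if }\|Z-Z_j\|_*\le2\kappa.$$

*Step 2: composition.* The real orbit $\bar Z_j=(y_j,s_j,h_0)$ lies within $\kappa$ of $Z_j$. Take any complex $Z$ with $\|Z-\bar Z_0\|_*\le(2A)^{-m}$. Induction on $j\le m$ yields
$$\|\mathsf E^j(Z)-\bar Z_j\|_*\le A^j(2A)^{-m},\qquad\|\mathsf T^j(Z)-\mathsf E^j(Z)\|_*\le(A^j-1)(32A^2)^{-m}.$$
Indeed, once $2^{1-m}\le\kappa$, these bounds keep both orbits within $2\kappa$ of $Z_j$, where Step 1 applies.

Thus $\mathsf T^m-\mathsf E^m$ is holomorphic and bounded by $(32A)^{-m}$ on a ball of radius $(2A)^{-m}$. Its derivative at the center has norm at most $16^{-m}$. Its first block of coordinates at $(y,t,(r-t)/m)$ is $Y_m-Y$. Returning to Euclidean norms costs at most a factor $R\le\sqrt m$, which proves the lemma. □

*Proof of Theorem 5.1.* The condition on $m$ ensures $R^2\ge C(d^*+\log K)$. Hence $\chi=1$ on $\{|y|_p\le R\}$, the support of $\chi$ lies in $\{|y|_p\le2R\}$, and $\|\nabla\chi\|\le C/R$. Put $N=y+\chi(Y_m-y)$. The chain rule gives
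$$\mathcal D\Phi_{p,m}=r(\partial_tN+D_yN\,f_p)+\frac rtD_yN\,(v_q-v_p).\tag{5}$$
The exact flow satisfies $\partial_tY+D_yY\,f_p=0$, so
$$\partial_tN+D_yN\,f_p=(1-\chi)f_p+(\nabla\chi\cdot f_p)(Y_m-y)+\chi(\partial_t+f_p\cdot\nabla_y)(Y_m-Y).$$
By (4) and Lemma B.1, its norm is at most
$$C(1+|y|_p)\mathbf 1\{|y|_p>R\}+CRe^{-m}.\tag{6}$$

Under $q_t$ we have $|y|_p\le\max_k\|P_k\eta\|+\|\xi_0\|/\epsilon$. Each $P_k$ has rank at most $d^*+1$, and each component of $q$ has rank at most $d^*$. Therefore $\mathbb Ee^{c|y|_p^2}\le Ke^{Cd^*}$. The second moment of (6) is then at most
$$CKe^{Cd^*-cR^2/2}+Cme^{-2m}\le Ce^{-c'm}.$$
Taking $p=q$ in (5) proves the first claim.

If $p\in\mathcal Q_L$, then $D_yf_p=D_\xi v_p-I/s\succeq-(L+1/\epsilon)I$. Grönwall's inequality backward in time gives $\|D_yY\|\le C$. Lemma B.1 and the bounds on $\chi$ then give $\|D_yN\|\le C$ everywhere, and (5) proves the second claim. □

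### B.2 Auxiliary Lemmas for Identification

We use two elementary facts.

**(F1)** If real polynomials $H_i$ have nonconstant pairwise differences and the polynomials $A_i$ are nonzero, then a nonempty finite sum $\sum_iA_ie^{H_i}$ is not identically zero. To see this, restrict to a generic line, where one term dominates at infinity. In particular, the distinct components of a Gaussian mixture are determined up to order by any $q_t$ with $0<t<1$.

**(F2)** The zero set of a nonzero real-analytic function on a product of open intervals is null for every product of atomless $\sigma$-finite measures. In one variable the zeros are countable, and Fubini's theorem gives the general case by induction.

For a positive semidefinite $\Sigma$, let $T(\Sigma)$ be the space of polynomials $G$ of degree at most two such that $z^\top\nabla^2G\,z=0$ for all $z\in\ker\Sigma$.

**Lemma B.2 (One component).** *Let $\operatorname{rank}\Sigma\le d^*$, and let $H$ be a nonconstant polynomial of degree at most two. For almost every $(x_1,\dots,x_{n_0})$, all $G\in T(\Sigma)$ satisfy:*

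*(i) if $\nabla G$ vanishes at every $x_i$, then $G$ is constant;*

*(ii) if $\nabla G+G\nabla H$ vanishes at every $x_i$, then $G=0$.*

*Proof.* Since $n_0-1\ge d^*$, almost every tuple satisfies $V+\ker\Sigma=\mathbb R^d$ with $V=\operatorname{span}\{x_i-x_1\}$. In (i), the symmetric matrix $\nabla^2G$ annihilates $V$, and its quadratic form vanishes on $\ker\Sigma$. It is therefore zero. So $\nabla G$ is constant, and it vanishes at $x_1$.

For (ii), put $F(x,y)=2+\nabla H(x)\cdot(x-y)$. Every quadratic polynomial obeys
$$2(G(x)-G(y))=(\nabla G(x)+\nabla G(y))\cdot(x-y).$$
At two of our points this becomes $F(x,y)G(x)=F(y,x)G(y)$. Three points $x,y,z$ thus give a homogeneous linear system for $G(x),G(y),G(z)$, with determinant
$$F(x,y)F(y,z)F(z,x)-F(y,x)F(z,y)F(x,z).$$

To see that this polynomial is nonzero, restrict it to a line on which $H$ is nonconstant. In a suitable affine coordinate $u$ on the line, either $H'(u)=a$ or $H'(u)=au$, with $a\ne0$. In the first case the determinant is $2a^3(x-y)(y-z)(z-x)$. In the second case its value at $z=0$ is $a^2xy(x-y)(x+y)$.

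Since $n_0\ge3$, it follows for almost every tuple that $G(x_i)=0$ for all $i$. Then $\nabla G(x_i)=0$ for all $i$, and (i) gives $G=0$. □

**Lemma B.3 (All components).** *Let $q\in\mathcal Q$ have $J\le K$ distinct components, and fix $t\in(0,1)$. There are $Jn_0$ points $x_i$ such that $p\mapsto(v_p(x_i,t))_i$ has injective differential at $q$ on its stratum.*

*Proof.* Write $q_t=\sum_{k=1}^Je^{Q_k}$, where $Q_k$ is the logarithm of the $k$th weighted component density. The differences $Q_k-Q_l$ are nonconstant for $k\ne l$. We can therefore choose a linear functional $w$ on polynomials that vanishes on constants and takes distinct values $w_k=w(Q_k)$. Order the components so that $w_1>\dots>w_J$.

*Step 1: the differential.* A tangent vector $(\dot\pi_k,\dot\mu_k,\dot\Sigma_k)_k$ defines polynomials $G_k=\dot Q_k$ with
$$\nabla^2G_k=(1-t)^2C_{k,t}^{-1}\dot\Sigma_kC_{k,t}^{-1}.$$
For $z\in\ker\Sigma_k$ we have $C_{k,t}^{-1}z=z/t^2$. Also $z^\top\dot\Sigma_kz=0$, because the nonnegative function $z^\top\Sigma z$ attains its minimum at $\Sigma_k$. Hence $G_k\in T(\Sigma_k)$.

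Define $L_{kl}G=\nabla G+G\nabla(Q_k-Q_l)$. By (1), the variation of $v_q(x,t)$ is a nonzero scalar multiple of
$$q_t^2\,\nabla(\dot q_t/q_t)=\sum_{k,l}e^{Q_k+Q_l}L_{kl}G_k.\tag{7}$$
Subtracting one constant from all the $G_k$ leaves (7) unchanged. If all the $G_k$ equal the same constant, then $\dot\mu_k=0$, $\dot\Sigma_k=0$ and $\dot\pi\propto\pi$. Since $\sum_k\dot\pi_k=0$, the tangent vector is then zero.

It therefore suffices to find points at which (7) is injective on $T_1\oplus\dots\oplus T_J$, where
$$T_1=\{G\in T(\Sigma_1):G(0)=0\},\qquad T_k=T(\Sigma_k)\quad(k\ge2).$$

*Step 2: choosing a minor.* Divide $Jn_0$ variable points into $J$ groups of size $n_0$, and let $N_j=\dim T_j$. By Lemma B.2, evaluating $L_{j1}G$ on group $j$ is generically injective on $T_j$. Here we use part (i) for $j=1$ and part (ii) for $j\ge2$. Choose $N_j$ of these scalar evaluations whose determinant $A_j$ on $T_j$ is a nonzero polynomial in the points.

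Take the same scalar evaluations of (7). They form a square matrix whose columns are indexed by bases of $T_1,\dots,T_J$. For a row $a$, let $x_a$ be its point and $j(a)$ its group.

*Step 3: isolating one exponential.* Expand the determinant, including the sum over $l$ in each entry. Every term is a polynomial times
$$\exp\Big(\sum_a(Q_{k(a)}+Q_{l(a)})(x_a)\Big),$$
where each value $k$ occurs exactly $N_k$ times among the $k(a)$. The terms with $k(a)=j(a)$ and $l(a)=1$ for all $a$ sum to
$$e^{H_0}\prod_jA_j,\qquad H_0=\sum_a(Q_{j(a)}+Q_1)(x_a).$$

Suppose that the exponent of some term differs from $H_0$ by a constant. Distinct points are separate variables, so the part of this difference belonging to each point is constant. Applying $w$ and summing over the points of group $j$ gives
$$\sum_{a:\,j(a)=j}(w_{k(a)}+w_{l(a)})=N_j(w_j+w_1),\qquad j=1,\dots,J.\tag{8}$$
Sum (8) over $j$ and use $\sum_aw_{k(a)}=\sum_jN_jw_j$. Since $w_1$ is strictly largest, every $l(a)$ equals $1$. Now (8) with $j=1$ forces $k(a)=1$ on group 1, which uses up all columns of $T_1$. Next (8) with $j=2$ forces $k(a)=2$ on group 2, and so on.

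Hence no other term has an exponent equal to $H_0$ modulo constants. Group the terms by exponent modulo constants. By (F1), the determinant is not identically zero. □

### B.3 Proof of Theorem 5.2

*Step 1: the true mixture is regular.* The Jacobian in the definition of regularity, evaluated at $q$, is analytic in $(\xi_i,t_i)_{i<n}\in(\mathbb R^d\times(0,1))^{n-1}$. If $n-1\ge Kn_0$, Lemma B.3 shows that one of its maximal minors is not identically zero. Each $\xi_i$ has a density given $t_i$. When the law of $t$ is atomless, (F2) therefore shows that $q$ is almost surely regular.

For general $\nu$ with $\nu(t=1)=0$, condition on the times. Let $V$ be the subspace of tangent vectors annihilated by the samples seen so far, and let $t<1$ be the next time. By Lemma B.3, some $Kn_0$ evaluations at time $t$ are jointly injective on $V$. One of them has rank at least $\dim V/(Kn_0)$ on $V$. By (F2), so does the evaluation at almost every point.

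Each sample thus multiplies $\dim V$ by at most $1-1/(Kn_0)$. Initially $\dim V\le K(d+1)(d^*+1)$. Under the second condition on $n$, we obtain $\dim V<1$ after $n-1$ samples, so $q$ is again regular.

*Step 2: the last sample.* Condition on the first $n-1$ samples and on $t_n<1$. A map with injective differential is locally injective. Each regular mixture matching the first $n-1$ labels is therefore isolated among the matching mixtures in its stratum. There are finitely many strata, so these regular mixtures form a countable set, which does not depend on $\xi_n$.

Let $p\ne q$ belong to this set. Gaussian convolution is injective, so $p_{t_n}\ne q_{t_n}$. By (1), $v_p(\cdot,t_n)-v_q(\cdot,t_n)$ is a nonzero analytic function. It is almost surely nonzero at $\xi_n$. A countable union shows that almost surely no such $p$ matches the last label.

The event that a wrong regular interpolant exists is a projection of a $\sigma$-compact set. It is thus measurable, and we may remove the conditioning. Hence $\hat q=q$ almost surely, and Theorem 5.1 gives the loss bound. □

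### B.4 Proof of Theorem 5.3

All our lower bounds use the separation
$$\Delta(q,q')=\iint\min(q_t,q'_t)\,\|\Phi_q-\Phi_{q'}\|^2\,\mathrm d\xi\,\mathrm d\nu_0(r,t).$$
It is positive when $q\ne q'$, since equal flow maps give $q_\epsilon=q'_\epsilon$. Every map $\Psi$ satisfies
$$\Delta(q,q')\le2\mathcal L_{L^2}(\Psi;q)+2\mathcal L_{L^2}(\Psi;q').\tag{9}$$

Choose a small analytic coordinate ball $B\subset\mathbb R^P$ in the stratum with $K$ components of rank $d^*$, such that $\theta\mapsto q^\theta$ is injective and takes values in $\mathcal Q$. Draw $\theta$ uniformly from $B$. Conditionally on the triples $(\xi_i,r_i,t_i)$, it still has a density.

For fixed triples, the labels are an analytic function $B\to\mathbb R^{nd}$. This function has its maximal rank on an open set of full measure, and that rank is less than $P$. By the constant rank theorem, countably many charts cover this set, and in each the function is a projection that omits at least one coordinate. The posterior of $\theta$ given all observations is therefore almost surely atomless.

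Let $\theta'$ be a conditionally independent draw from this posterior. Then $\Delta(q^\theta,q^{\theta'})>0$ almost surely. Choose $\alpha_0>0$ with $\Pr(\Delta<4\alpha_0)\le1/4$. This choice does not involve the estimator, and only finitely many $n$ satisfy $nd<P$.

Let $S$ be the posterior probability that $\mathcal L_{L^2}(\hat\Psi;q^\theta)<\alpha_0$, given also any internal randomness of $\hat\Psi$. By (9),
$$(\mathbb ES)^2\le\mathbb ES^2\le\Pr(\Delta<4\alpha_0)\le\tfrac14.$$
The average failure probability is thus at least $1/2$. □

## C PROOFS IN SECTION 6

### C.1 Preliminary Estimates for Stable Mixtures

Fix $p,q\in\mathcal Q_L$, and put $u_p=M_p(\cdot,\epsilon)-M_q(\cdot,\epsilon)$ and $e_p=\mathbb E_{q_\epsilon}\|u_p\|^2$. Stability has three consequences.

**(S1)** By (1), $0\preceq D_\xi M_p\preceq(1+L)I$, and likewise for $q$. In particular, $u_p$ is $(1+L)$-Lipschitz.

**(S2)** The map $\Phi_q(\cdot,\epsilon,1)$ is $e^L$-Lipschitz and sends $\mathcal N(0,I)$ to $q_\epsilon$. The Gaussian Poincaré and concentration inequalities therefore hold for $q_\epsilon$ and its products, with constants $C$.

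**(S3)** Let $\Pi^q_\xi$ be the law of $\xi_0$ given $\xi_\epsilon=\xi$. By (1) and (S1), its covariance is at most $\sigma^2I$ for every $\xi$, where $\sigma^2=\epsilon^2(1+L)/(1-\epsilon)$. Every exponential tilt of $\Pi^q_\xi$ is another such posterior. Hence
$$\log\int e^{h\cdot(x-M_q(\xi,\epsilon))}\,\Pi^q_\xi(\mathrm dx)\le\tfrac12\sigma^2\|h\|^2\qquad(h\in\mathbb R^d).$$

**Lemma C.1 (Total variation controls the denoiser).** *If $\operatorname{TV}(p,q)\le\tau\le1/16$, then $e_p\le C\tau$.*

*Proof.* Put $\rho(\xi)=\operatorname{TV}(\Pi^p_\xi,\Pi^q_\xi)$. The two joint laws of $(\xi_0,\xi_\epsilon)$ are within $\tau$ in total variation, as are their second marginals. Thus $\mathbb E_{q_\epsilon}\rho\le2\tau$ and $q_\epsilon(\rho>1/2)\le4\tau$.

Suppose $\rho(\xi)\le1/2$. By Cauchy–Schwarz and (S3), the mean of the normalized common part $\Pi^p_\xi\wedge\Pi^q_\xi$ lies within $\sigma\sqrt\rho/(1-\rho)$ of each posterior mean. Hence $\|u_p(\xi)\|^2\le16\sigma^2\rho(\xi)$.

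The Poincaré inequality for $\|u_p\|^2$, together with (S1), gives $\mathbb E\|u_p\|^4\le e_p^2+Ce_p$. Applying Cauchy–Schwarz on $\{\rho>1/2\}$, we obtain
$$e_p\le32\sigma^2\tau+\sqrt{4\tau(e_p^2+Ce_p)}\le C\tau+\tfrac12e_p+C\sqrt{\tau e_p}.$$
This implies the claim. □

The next lemma is the Fisher information estimate of Wibisono (2025), as used by Chewi et al. (2025). We derive it in our coordinates.

**Lemma C.2 (One time controls all later times).** *For $t\in[\epsilon,1]$, we have $\mathbb E_{q_t}\|v_p-v_q\|^2\le Ce_p$.*

*Proof.* Let $t<1$ and $a=t/(1-t)$. Every kernel $\mathcal N(\xi;(1-t)x,t^2I)$ solves $\partial_tF=a\nabla\cdot\nabla F+\nabla\cdot(\xi F)/(1-t)$. So do $q_t$ and each coordinate of $M_qq_t$. Taking their ratio and using (1) gives
$$\partial_tM_q=a\nabla\cdot\nabla M_q-\Big(2v_q+\frac{\xi}{1-t}\Big)\cdot\nabla M_q,$$
and the same equation holds with $p$ in place of $q$. For $U=M_p-M_q=-t(v_p-v_q)$, subtraction yields, coordinatewise,
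$$(\partial_t+v_q\cdot\nabla)U=\frac a{q_t}\nabla\cdot(q_t\nabla U)+\frac2tD_\xi M_p\,U.$$
The function $U$ and its derivatives grow at most polynomially, so we may integrate by parts against $q_t$. By (S1),
$$\frac{\mathrm d}{\mathrm dt}\mathbb E_{q_t}\|U\|^2=-2a\,\mathbb E_{q_t}\|D_\xi U\|_F^2+\frac4t\mathbb E_{q_t}\big[U^\top D_\xi M_pU\big]\le\frac{4(1+L)}{\epsilon}\mathbb E_{q_t}\|U\|^2.$$
Grönwall's inequality proves the claim for $t<1$, and continuity covers $t=1$. □

### C.2 Proof of Theorem 6.1

After adjusting constants, we may assume that each half of the data has $n$ points. Put $\ell=\log(n/\delta)$ and $H=(n/\delta)^3$.

*Step 1: a finite list.* A *coded Gaussian* is specified by a rank $\rho\le d^*$, points $x_0,\dots,x_\rho$ from the first half, a vector $a\in\mathbb R^\rho$ and a matrix $B\in\mathbb R^{\rho\times\rho}$. The entries of $a$ and $B$ are multiples of $H^{-3}$ in $[-H^2,H^2]$. The coded law is the image of $\mathcal N(a,BB^\top)$ under
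$$u\mapsto x_0+\sum_{j=1}^\rho u_j(x_j-x_0).$$
A *coded mixture* has at most $K$ coded Gaussians with weights in $n^{-1}\mathbb Z$, and places any remaining mass at the origin. There are at most $\exp(CK(d^*)^2\ell)$ coded mixtures.

Let $w_0=8(d^*+1+\ell)/n$ and $\tau_0=Kw_0+(K+1)/n$. For each coded mixture within total variation $\tau_0$ of some member of $\mathcal Q_L$, retain one such member. Together with $\delta_0$, these form a list $\mathcal M\subset\mathcal Q_L$ with $\log|\mathcal M|\le CK(d^*)^2\ell$.

*Step 2: the list contains a good mixture.* Call a component of $q$ heavy if $\pi_k\ge w_0$. By Chernoff's bound, with probability at least $1-\delta/4$ every heavy component supplies at least $d^*+1$ points of the first half.

Condition on the component labels, and take a heavy component of rank $\rho$. Rank zero is coded exactly, so suppose $\rho\ge1$. Its first $\rho+1$ points are $x_j=\mu+Sz_j$, where $SS^\top=\Sigma$ and the $z_j$ are independent standard Gaussian vectors in $\mathbb R^\rho$. Let $Z$ have columns $z_j-z_0$ for $1\le j\le\rho$. The choices $a=-Z^{-1}z_0$ and $B=Z^{-1}$ represent the component exactly.

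The rows of $Z$ are independent Gaussian vectors with covariance at least $I$. The distance of a row from the span of the others is thus at most $u$ with probability at most $u$. Since $\|Z^{-1}\|_F^2$ is the sum of the inverse squared distances, $\Pr(\|Z^{-1}\|>H)\le\rho^{3/2}/H$. Markov's inequality handles $Z$ and $z_0$. Outside an event of probability $\delta/4$, all heavy components therefore satisfy $\|Z\|,\|Z^{-1}\|,\|z_0\|\le H$.

Round $(a,B)$ to a grid point $(a',B')$. Then $\|Z(a'-a)\|\le1/H$ and $\|ZB'-I\|_F\le1/H$. After the change of variables $u\mapsto Z(u-a)$, Pinsker's inequality bounds the total variation error by $C/H\le1/n$.

Round the heavy weights down and discard the other components. This gives a coded mixture within $\tau_0$ of $q$. Hence some $p^\circ\in\mathcal M$ has $\operatorname{TV}(p^\circ,q)\le2\tau_0$. The assumption on $n$ gives $2\tau_0\le1/16$, and Lemma C.1 yields
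$$e_{p^\circ}\le CK(d^*+\ell)/n.\tag{10}$$

*Step 3: selection.* Now let $x_1,\dots,x_n$ be the second half, and form $\xi_i=(1-\epsilon)x_i+\epsilon\eta_i$ with fresh Gaussian noise. Define
$$\tilde q\in\arg\min_{p\in\mathcal M}\sum_i\|M_p(\xi_i,\epsilon)-x_i\|^2.$$
This objective is $\epsilon^2$ times the flow matching objective at time $\epsilon$. Condition on $\mathcal M$, and set
$$S_p^2=\sum_i\|u_p(\xi_i)\|^2,\qquad\zeta_i=x_i-M_q(\xi_i,\epsilon),\qquad\Lambda=\log(8|\mathcal M|/\delta).$$

By (S1) and (S2), $S_p$ is a $C$-Lipschitz function of a standard Gaussian vector. Also $\mathbb ES_p^2=ne_p$, so $|\mathbb ES_p-\sqrt{ne_p}|\le C$. Apply Gaussian concentration to $S_p$, and apply (S3) conditionally on the $\xi_i$. With probability at least $1-\delta/2$, every $p\in\mathcal M$ satisfies
$$|S_p-\sqrt{ne_p}|\le C\sqrt\Lambda,\qquad\Big|\sum_iu_p(\xi_i)\cdot\zeta_i\Big|\le CS_p\sqrt\Lambda.$$
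Optimality of $\tilde q$ now gives $S_{\tilde q}^2-S_{p^\circ}^2\le C\sqrt\Lambda(S_{\tilde q}+S_{p^\circ})$, so $S_{\tilde q}\le S_{p^\circ}+C\sqrt\Lambda$. Together with (10),
$$e_{\tilde q}\le2e_{p^\circ}+C\Lambda/n\le CK(d^*)^2\ell/n.$$
Lemma C.2 and the second part of Theorem 5.1 finish the proof. □

### C.3 Proof of Theorem 6.2

Suppose that a family of mixtures has pairwise separation at least $\Delta_0$. By (9), any map has regression loss below $\Delta_0/4$ for at most one member. A lower bound for testing within the family therefore bounds the probability that the loss is at least $\Delta_0/4$.

*Proof of (a).* Fix a $d^*$-dimensional subspace and put $\lambda=\frac12\min\{\epsilon,R_\lambda\}$. On this subspace, consider the centered Gaussians with covariances
$$\Sigma_\omega=\lambda(I+bn^{-1/2}\omega),$$
where $\omega$ is a symmetric $\{0,1\}$-matrix and $b\le1/2$ is a small constant. Since $n\ge(d^*)^2$, the nonzero eigenvalues lie in $[\lambda/2,2\lambda]$. Thus $D_\xi v=(tI-(1-t)\Sigma_\omega)C_t^{-1}\succeq0$, and these laws belong to $\mathcal Q_L$. Their pairwise Kullback–Leibler divergences are at most $Cb^2(d^*)^2/n$. For small $b$, their pairwise total variation distances are at most $1/12$.

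The flow map is $F_{r,t}(\Sigma_\omega)\xi$, where
$$F_{r,t}(x)=\left(\frac{r^2+(1-r)^2x}{t^2+(1-t)^2x}\right)^{1/2},\qquad F'_{r,t}\ge c(t-r)^2\ \text{ on }[0,R_\lambda].$$
Let $A=F_{r,t}(\Sigma_\omega)-F_{r,t}(\Sigma_{\omega'})$. Expanding in the two eigenbases gives $\|A\|_F\ge c(t-r)^2\|\Sigma_\omega-\Sigma_{\omega'}\|_F$.

A centered Gaussian vector satisfies $\mathbb E\|A\xi\|^4\le3(\mathbb E\|A\xi\|^2)^2$. For the two corresponding laws $q,q'$, Cauchy–Schwarz therefore gives
$$\int\min(q_t,q'_t)\|A\xi\|^2\,\mathrm d\xi\ge\big(1-\sqrt{3/12}\big)\,\mathbb E_{q_t}\|A\xi\|^2\ge\frac{\epsilon^2}{2}\|A\|_F^2.$$
Hence $\Delta(q,q')\ge c\|\Sigma_\omega-\Sigma_{\omega'}\|_F^2$.

Let $N=d^*(d^*+1)/2$. If $N\ge8$, the Varshamov–Gilbert bound supplies at least $2^{N/8}+1$ matrices that pairwise differ in at least $N/8$ entries. Their separation is at least $cb^2(d^*)^2/n$. For small $b$, their $n$-sample divergences are at most $\frac1{16}\log2^{N/8}$. Fano's inequality then shows that every test errs with probability at least $c$ (Tsybakov, 2009, Chapter 2). If $N<8$, use two distinct matrices and Pinsker's inequality. □

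*Proof of (b).* Let $E_1,E_2$ project onto orthogonal $d^*$-dimensional subspaces. Put $\omega=1/(8\sqrt n)$ and
$$q^\pm=(\tfrac12\pm\omega)\,\mathcal N(0,R_\lambda E_1)+(\tfrac12\mp\omega)\,\mathcal N(0,R_\lambda E_2).$$
The $n$-sample divergence is at most $11n\omega^2<1/2$. By Pinsker's inequality, every test errs with probability at least $1/4$ under one of the two laws. It remains to bound $\Delta(q^+,q^-)$ from below.

For a small constant $c_1$, define
$$A_\pm=\{\xi:\pm(\|E_1\xi\|-\|E_2\xi\|)\ge c_1\sqrt{d^*}\}.$$
These sets are at distance at least $c_1\sqrt{d^*}$. Let $r\le(1+\epsilon)/2$. By concentration of Gaussian norms, the first noised component gives $A_+$ probability at least $1-4e^{-cd^*}$, and the second does the same for $A_-$. Since $d^*\ge C\log(2n)$,
$$q^\pm_r(A_\pm^c)\le\tfrac12-\tfrac34\omega.$$

Next let $1-t\le c(d^*)^{-1/4}$. The two noised components at time $t$ have divergence at most $Cd^*(1-t)^4\le1/2$. Their total variation distance is then at most $1/2$, so $\operatorname{TV}(q_t^+,q_t^-)\le\omega$.

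Each flow map carries $q_t^\pm$ to $q_r^\pm$. The measure $\min(q_t^+,q_t^-)$ therefore gives the event $\{\Phi_{q^+}\in A_+,\ \Phi_{q^-}\in A_-\}$ mass at least
$$1-\omega-2\big(\tfrac12-\tfrac34\omega\big)=\tfrac12\omega.$$
The pairs $(r,t)$ under consideration have $\nu_0$-measure at least $c(d^*)^{-1/4}$. Hence $\Delta(q^+,q^-)\ge c\,\omega\,(d^*)^{3/4}\ge cn^{-1/2}$. □
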